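\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}

\floatstyle{ruled}
\newfloat{algo}{thpb}{lop}
\floatname{algo}{Algorithm}

\title{A Simple Distributed Algorithm for Metric Facility Location on a Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Berns, Hegeman and Pemmaraju proved that metric facility location with
non-uniform opening costs can be approximated within a constant factor in
$O(\log\log n)$ expected rounds on an $n$-node clique in the
$\mathcal{CONGEST}$ model, when the input numbers have $O(\log n)$ bits. We give
a short, self-contained proof of this theorem. Under the same assumptions, our
algorithm always outputs a $12$-approximation and takes at most $14$ rounds in
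expectation. Constant running time was already known through a reduction to
ruling sets; our proof needs neither the reduction nor a ruling set. Each node
discounts all opening costs by a random factor and bids the cost of its cheapest
option. It opens the facility behind its bid unless some other bid, plus the
distance to that bidder, is smaller. The analysis uses the triangle inequality,
one telescoping sum, and the expected minimum of uniform random variables.
\end{abstract}

\section{Introduction}

In the $\mathcal{CONGEST}$ model on a clique, $n$ nodes work in synchronous
rounds, and every pair of nodes may exchange $O(\log n)$ bits per round. If the
input is a metric on the nodes, there are about $n^2$ distances, far more than
one node can collect in a few rounds. A fast algorithm must let the nodes
coordinate through short summaries of what they know.

We study \textit{metric facility location} in this model. The input is a metric
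space $(X,D)$ with $X=\{1,\dots,n\}$ and an \textit{opening cost} $f_i\ge 0$ for
each $i\in X$. A solution is a nonempty set $F\subseteq X$ of open facilities.
With $D(j,F)=\min_{i\in F}D(j,i)$, its cost is
\[
FacLoc(F)=\sum_{i\in F}f_i+\sum_{j\in X}D(j,F),
\]
and $OPT$ denotes the least cost of a solution. In the distributed problem,
\textsc{CliqueFacLoc}, the points are the nodes of the clique, and node $i$
starts out knowing only $f_i$ and its own distances to the other nodes.

Berns, Hegeman and Pemmaraju \cite[Theorem 3]{BHP} gave an algorithm for this
problem whose output is always an $O(1)$-approximation and whose expected
running time is $O(\log\log n)$ rounds. They reduce the problem to finding a
\textit{$2$-ruling set} of an auxiliary graph, that is, an independent set
within two hops of every vertex, and they find this set by repeated
sparsification. The later, faster algorithms \cite{HPS,CKPU} keep the reduction
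and use more elaborate ruling set algorithms. We show that both parts can be
replaced by a single comparison of random bids.

\paragraph{Main result.} We give an algorithm for \textsc{CliqueFacLoc}, for
arbitrary metrics and non-uniform opening costs, that always outputs a solution
of cost at most $12\cdot OPT$ and takes at most $14$ rounds in expectation
(Theorem~\ref{thm:main}). This implies the main theorem of \cite{BHP}. As in
that paper, the input numbers are assumed to have $O(\log n)$ bits. We take them
to be integers; Footnote~\ref{fn:bits} covers fractions, at the loss of a factor
of two. In each round a node sends the same message to all others. The proof
relies on no earlier result about facility location or distributed computing.

\subsection{Technical Overview of Contributions}

Suppose that $s$ nodes lie close to a facility $i$. Each of them could afford a
share $f_i/s$ of its opening cost. If they all draw uniform random numbers from
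$[0,1]$, the smallest number is about $1/s$, so one of them finds roughly the
right share by chance. We therefore let each node $k$ draw a random $u_k$, and
define \textit{bids} and \textit{prices} by
\begin{equation}\label{eq:bid}
b_k=\min_{i}\,\{D(k,i)+u_kf_i\},\qquad\qquad
p_j=\min_{k}\,\{D(j,k)+b_k\}.
\end{equation}
Node $k$ \textit{wins} if $p_k=b_k$, and each winner selects a facility that
attains its bid. The analysis has three steps.

\begin{enumerate}
\item \textbf{Prices pay for connections.} The node whose bid sets $p_j$ must be
a winner, so there is a selected facility within distance $p_j$ of $j$
(Lemma~\ref{lem:connect}).

\item \textbf{Prices pay for facilities.} When $k$ wins, the opening cost of its
facility is the slope of $p_k$ as a function of $u_k$. Averaging this slope over
$u_k$ gives a telescoping sum, which is at most $2\,\E[p_k]$
(Lemma~\ref{lem:open}).

\item \textbf{Prices are small.} This is the sharing argument above
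(Lemma~\ref{lem:price}). It bounds the expected total price by a number
$L\le 3\cdot OPT$ that the nodes can compute. They can therefore recognize a bad
outcome and try again.
\end{enumerate}

By comparison, the proof in \cite{BHP} sorts the nodes into classes by radius,
follows chains of nodes through these classes, and uses the charging scheme and
the $3$-approximation theorem of Mettu and Plaxton \cite{MP}. It then needs a
routing procedure for sparse subgraphs and an analysis of $\log\log n$ levels of
sparsification. None of these steps appears below.

\subsection{Related Work}

Through the reduction of \cite{BHP}, Hegeman, Pemmaraju and Sardeshmukh
\cite{HPS} lowered the running time to $O(\log\log\log n)$ rounds. The
$2$-ruling set algorithm of Cambus, Kuhn, Pai and Uitto \cite{CKPU} lowers it to
$O(1)$ rounds with high probability, using degree reduction, Lenzen's routing
protocol, and concentration bounds for dependent events. Constant running time
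is thus not new, and our bound on the running time holds in expectation rather
than with high probability. Our contribution is the simpler algorithm and proof.

Ruling sets have been avoided before when all opening costs are equal.
Gehweiler, Lammersen and Sohler \cite{GLS} gave a three-round algorithm with
constant expected approximation ratio for that case. Czumaj, Gao, Jiang,
Krauthgamer and Vesel\'y \cite{CGJKV} combine independent sampling with a rule
that opens a point if it has the least random label in a ball around it. They
bound connection costs by following chains of decreasing labels, as An,
Norouzi-Fard and Svensson \cite{ANS} did for LP rounding; see also \cite{CJJLW}.
Because we add distances to the bids, no chains arise.

Several of our ingredients come from earlier work. Assigning each point to the
center that minimizes distance plus a random shift is the clustering method of
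Miller, Peng and Xu \cite{MPX}, and Lemma~\ref{lem:connect} rests on a standard
property of such clusterings. Comparing a random fraction of an opening cost
with a distance is the idea of Meyerson's online algorithm \cite{Meyerson},
whose expected opening cost also telescopes in the non-uniform case. Grandoni,
Leonardi and Russo \cite{GLR} analyze that algorithm for a uniform cost $f$
through the keys $D(k,i)+u_kf$, with $i$ an optimal facility. One may also read
$u_k$ as an arrival time, a quantity used by recent random-order online
algorithms \cite{HJ,PT}. These online algorithms handle clients one at a time,
whereas our bids are all compared with one another at once. Finally, $L$ is a
variant of the lower bound of \cite{BHP}, which builds on \cite{MP,BCIS}. We
prove it directly.

\section{Facility Location by Random Bids}

\subsection{Algorithm}

We write $i$ for a node in its role as a facility, and $j,k,l$ for nodes in
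their role as clients. Define
\begin{equation}\label{eq:L}
r_i=\min_{\emptyset\ne S\subseteq X}\frac{f_i+\sum_{k\in S}D(k,i)}{|S|},
\qquad
\ell_j=\min_i\,\{D(j,i)+2r_i\},
\qquad
L=\sum_j\ell_j .
\end{equation}
Thus $r_i$ is the least cost per client at which $i$ can serve a set of clients.
(It equals the radius of \cite{MP}, but we use only the definition above.) Node
$i$ can compute $r_i$ by sorting its distances, since the best set of any given
size consists of the nodes nearest to $i$. Algorithm~\ref{alg:bids} uses the
quantities in \eqref{eq:L} only to decide when to stop.

\begin{algo}
\textbf{Input:} A metric $(X,D)$ with opening costs; node $i$ knows $f_i$ and
$D(i,\cdot)$\\
\textbf{Output:} A set $F\subseteq X$ of open facilities
\begin{tabbing}
......\=.....\=.....\=\kill
1.\>Each node $i$ broadcasts $f_i$ and $r_i$.\\
2.\>Each node $j$ broadcasts $\ell_j$. All nodes compute $L$.\\
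3.\>\textbf{repeat}\\
4.\>\>Each node $k$ draws $u_k$ uniformly and independently from
$\{\frac1n,\frac2n,\dots,1\}$\\
\>\>\>and broadcasts $b_k=\min_i\{D(k,i)+u_kf_i\}$.\\
\>\>\>Let $\varphi(k)$ be the smallest $i$ attaining this minimum.\\
5.\>\>Each node $k$ computes $p_k=\min_l\{D(k,l)+b_l\}$.\\
\>\>\>If $p_k=b_k$, then $k$ wins and broadcasts $\varphi(k)$.\\
6.\>\>Each node $j$ sets $F:=\{\varphi(k):k\text{ wins}\}$ and broadcasts
$D(j,F)$.\\
7.\>\textbf{until} $FacLoc(F)\le 4L$\\
8.\>The nodes of the last set $F$ open, and every node connects to the nearest
one.
\end{tabbing}
\caption{\textsc{RandomBids}}
\label{alg:bids}
\end{algo}

A node with the lowest bid always wins, so the set $F$ in Step 6 is nonempty.

\subsection{Running Time Analysis}

\begin{lemma}\label{lem:rounds}
An execution of Algorithm~\ref{alg:bids} with $T$ iterations takes $2+3T$
rounds.
\end{lemma}
\begin{proof}
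Only Steps 1, 2, 4, 5 and 6 communicate. Each message holds at most two numbers,
each a fraction with an $O(\log n)$-bit numerator and a denominator of at most
$n$.\footnote{\label{fn:bits}If the inputs are $O(\log n)$-bit fractions instead
of integers, round each nonzero $r_i$ up to a power of two to keep the messages
short. This at most doubles $L$, and hence the approximation factor. The rest of
the analysis is unaffected.} So each of these steps takes one round. After
Step 6 every node knows $L$, $F$ and every term of $FacLoc(F)$, so all nodes can
evaluate the test in Step 7.
\end{proof}

\subsection{Cost Approximation Analysis}

We first show that $L\le 3\cdot OPT$, so that a set passing the test is a good
solution. We then show that each iteration has expected cost at most $3L$, so
that the test is soon passed.

\subsubsection{The Lower Bound}

\begin{lemma}\label{lem:lower}
$L\le 3\cdot OPT$.
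\end{lemma}
\begin{proof}
Assign each client to a nearest facility of an optimal solution. If facility $i$
receives the nonempty set $S$ of clients, then by \eqref{eq:L},
\[
\sum_{j\in S}\ell_j\;\le\;\sum_{j\in S}D(j,i)+2|S|\,r_i
\;\le\;3\sum_{j\in S}D(j,i)+2f_i .
\]
Summing over these facilities proves the lemma.
\end{proof}

\subsubsection{The Upper Bound}

The next three lemmas concern a single iteration.

\begin{lemma}\label{lem:connect}
$D(j,F)\le p_j$ for every node $j$.
\end{lemma}
\begin{proof}
Choose $k$ with $p_j=D(j,k)+b_k$. For every $l$,
\[
D(j,k)+b_k\;\le\;D(j,l)+b_l\;\le\;D(j,k)+D(k,l)+b_l .
\]
Hence $b_k\le D(k,l)+b_l$ for every $l$, with equality for $l=k$. So $k$ wins,
and $\varphi(k)\in F$. Finally,
$D(j,\varphi(k))\le D(j,k)+D(k,\varphi(k))\le D(j,k)+b_k=p_j$.
\end{proof}

Let $c_k=f_{\varphi(k)}$ if $k$ wins, and $c_k=0$ otherwise. The total opening
cost of $F$ is at most $\sum_k c_k$.

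\begin{lemma}\label{lem:open}
$\E[c_k]\le 2\,\E[p_k]$ for every node $k$.
\end{lemma}
\begin{proof}
We prove the inequality conditioned on the values $u_l$ for all $l\ne k$. These
values fix the other bids, so $p_k=g(u_k)$, where
\[
g(t)=\min\Bigl\{\,\min_i\,\{D(k,i)+tf_i\},\;
\min_{l\ne k}\,\{D(k,l)+b_l\}\Bigr\},\qquad 0\le t\le 1 .
\]
The function $g$ is a minimum of functions $\alpha+\beta t$ with
$\alpha,\beta\ge0$. It is therefore nonnegative and nondecreasing, and
$g(t)\ge t\,g(1)$. In particular, $\E[p_k]\ge\E[u_k]\,g(1)\ge g(1)/2$.

We claim that if $u_k=t$, then
\[
\frac{c_k}{n}\;\le\;g(t)-g\Bigl(t-\frac1n\Bigr).
\]
If $k$ does not win, this holds because $g$ is nondecreasing. If $k$ wins and
$\varphi(k)=i$, it holds because $g(t)=D(k,i)+tf_i$, while
$g(t-\frac1n)\le D(k,i)+(t-\frac1n)f_i$. Summing the claim over the $n$ equally
likely values of $t$ gives
\[
\E[c_k]\;\le\;g(1)-g(0)\;\le\;g(1)\;\le\;2\,\E[p_k].\qedhere
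\]
\end{proof}

\begin{lemma}\label{lem:price}
$\E[p_j]\le\ell_j$ for every node $j$.
\end{lemma}
\begin{proof}
In \eqref{eq:L}, let $i$ attain $\ell_j$, let $S$ attain $r_i$, and put $s=|S|$.
We may write $u_l=\lceil nw_l\rceil/n$, where the $w_l$ are independent and
uniform on $(0,1]$. Let $k$ be the member of $S$ with the smallest $w_k$. By
symmetry, $k$ is uniformly distributed on $S$. The minimum of $s$ independent
uniform variables has mean $\frac1{s+1}$, so
$\E[u_k]\le\frac1{s+1}+\frac1n\le\frac2s$. By \eqref{eq:bid} and the triangle
inequality,
\[
p_j\;\le\;D(j,k)+D(k,i)+u_kf_i\;\le\;D(j,i)+2D(k,i)+u_kf_i .
\]
Taking expectations,
\[
\E[p_j]\;\le\;D(j,i)+\frac2s\sum_{l\in S}D(l,i)+\frac2s\,f_i
\;=\;D(j,i)+2r_i\;=\;\ell_j .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
On every instance of \textsc{CliqueFacLoc} whose distances and opening costs are
$O(\log n)$-bit nonnegative integers, Algorithm~\ref{alg:bids} takes at most
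$14$ rounds in expectation in the $\mathcal{CONGEST}$ model, and its output
always satisfies $FacLoc(F)\le 12\cdot OPT$.
\end{theorem}
\begin{proof}
By Step 7 and Lemma~\ref{lem:lower}, the output costs at most
$4L\le12\cdot OPT$. By Lemmas~\ref{lem:connect}, \ref{lem:open}
and~\ref{lem:price}, the set $F$ formed in an iteration satisfies
\[
\E[FacLoc(F)]\;\le\;\sum_k\E[c_k]+\sum_j\E[p_j]\;\le\;3\sum_j\E[p_j]\;\le\;3L .
\]
By Markov's inequality, it passes the test with probability at least $1/4$ (and
with probability $1$ if $L=0$). The iterations are independent, so their
expected number is at most $4$. By Lemma~\ref{lem:rounds}, the expected number
of rounds is at most $2+3\cdot4=14$.
\end{proof}

\section{Concluding Remarks}

The same proof works when the network is the complete bipartite graph between a
set of facilities and a set of $n$ clients. Here each node knows its distances
to the other side, each facility knows its opening cost, and the metric
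condition is $D(j,i)\le D(j,i')+D(k,i')+D(k,i)$ for all facilities $i,i'$ and
clients $j,k$. For such a network with $N$ nodes, Hegeman and Pemmaraju
\cite{HP} obtained an $O(1)$-approximation in $O((\log\log N)^3)$ expected
rounds.

\begin{theorem}\label{thm:bipartite}
On a complete bipartite network with $N$ nodes, metric facility location with
$O(\log N)$-bit nonnegative integer costs has a $\mathcal{CONGEST}$ algorithm
that always outputs a $12$-approximation and takes $O(1)$ rounds in expectation.
\end{theorem}
\begin{proof}
In \eqref{eq:bid} and \eqref{eq:L}, let $i$ range over facilities, $j$ and $k$
over clients, and $S$ over sets of clients. Set $D(j,j)=0$, and
$D(j,k)=\min_i\{D(j,i)+D(k,i)\}$ for $j\ne k$. Then $D(j,k)\le D(j,i)+D(k,i)$.
The metric condition gives $D(j,i)\le D(j,k)+D(k,i)$, and this in turn gives
$D(j,l)\le D(j,k)+D(k,l)$. These are the only triangle inequalities used in
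Lemmas~\ref{lem:lower}--\ref{lem:price}, so those lemmas still hold.

It remains to carry out each step in $O(1)$ rounds. The facilities first send
$n$, $f_i$ and $r_i$ to all clients. In each iteration the clients send their
bids to all facilities, facility $i$ replies with $q_i=\min_k\{D(k,i)+b_k\}$,
and client $j$ computes $p_j=\min\{b_j,\min_i\{D(j,i)+q_i\}\}$. Each winner $k$
notifies $\varphi(k)$, and the notified facilities announce themselves, so every
client learns $F$. Each client $j$ then sends $\ell_j$, $D(j,F)$ and
$\sum_{i\in F}f_i$ to all facilities, which evaluate the test and announce the
outcome. The proof of Theorem~\ref{thm:main} now applies.
\end{proof}

Since our proof bypasses ruling sets, it does not reprove the $2$-ruling set
theorem of \cite{BHP}, which is of independent interest. Nor does it give their
worst-case bound of $O(\log^*n)$ rounds for doubling metrics, as our running
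time is random: the algorithm needs more than $t$ iterations with probability at
most $(3/4)^t$. It would be interesting to know whether an equally simple
algorithm, using only broadcasts, can finish in $O(1)$ rounds with high
probability.

\end{document}
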